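# An Efficient Generator Does not Beat Memorization on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that minimizes its training objective exactly returns blurred copies of its training data. This is usually regarded as a defect that a better algorithm should remove. We show that, on a classical parametric model, no efficient algorithm can remove it. Assuming the hardness of continuous learning with errors, we construct mixtures of $d^c$ Gaussians in $\mathbb R^d$, for any $c>0$, on which we determine the exact asymptotic trade-off between validity and distance from the training set for polynomial-time generators. The mixtures are statistically learnable from polynomially many samples. Yet, up to an arbitrarily small probability, an efficient generator outputs either a near-copy of a training sample or a point in a region of negligible mass. Throughout the range where useful accuracy is possible, the memorizing diffusion model with early stopping is optimal. As consequences, no efficient algorithm can enlarge a dataset by one sample, or produce one differentially private sample.

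## 1. Introduction

A generative model is asked for two things. Its output should be plausible under the data distribution, and it should be new. Either demand alone is easy to meet, since a training sample is plausible and pure noise is new.

Diffusion models sometimes fail the second demand (Carlini et al., 2023). In the idealized case the failure is understood. With the exact minimizer of the empirical score-matching loss, the model picks a training point and blurs it, and the stopping time sets the amount of blur (Gu et al., 2023; Li et al., 2024). For a parametric family, statistics does not force this behavior, because one can fit the distribution and draw from the fit. Fitting may be computationally hard, but a generator is not obliged to fit anything. This leads to our question:

*When data are plentiful but computation is limited, how far from its training set can an accurate generative model go?*

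We answer it exactly for a family of Gaussian mixtures.

### 1.1 A toy model argument

Take a hidden vector $w\in\mathbb R^d$ of length $\gamma\gg1$ and a hidden offset $a$. Call $\langle w,x\rangle-a \bmod 1$ the *phase* of $x$. Let the target be the standard Gaussian restricted to the slabs where the phase lies in $[-1/4,1/4]$.

Without knowing $w$, one can make a new point from samples $x_1,\dots,x_m$ in two simple ways. One can *blur*. Adding Gaussian noise of bandwidth $s/\gamma$ to $x_1$ moves its phase by $\mathcal N(0,s^2)$, which is safe only for small $s$. One can also form a *collage*, such as $x_1+x_2-x_3$. This point is far from all samples, and it lands in a slab with probability about $2/3$. With $K$ hidden directions, that probability drops to $(2/3)^K$.

Is there a third way? The hardness of finding $w$ does not exclude one. If $w$ had integer entries, we could redraw $x_1$ from the Gaussian restricted to $x_1+\mathbb Z^d$. This gives an exact sample far from the training set, without learning anything about $w$.

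We prove that there is no third way when $w$ is randomly oriented. An efficient generator cannot tell whether its data contain one hidden direction or many. Whatever it achieves along one direction, it must therefore achieve along all of them, and this determines its behavior along their sums. Along a sum of logarithmically many directions the slabs are almost washed out, and there the behavior of *every* algorithm can be computed.

### 1.2 Contributions

Our results assume the polynomial hardness of continuous learning with errors (Assumption 2.2).

- Theorem 3.1 describes all efficient generators. The phases of the output are distributed as those of a collage of a few training points plus independent Gaussian blur.
- Theorem 4.3 gives the optimal trade-off. At distance $s\sqrt d/\gamma$ from the training set, the largest attainable probability of a valid output is asymptotically
$$\max\{p(s),\,2/3\}^K,\qquad p(s)=\frac12+\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-2\pi^2k^2s^2}}{k^2}.\tag{1}$$
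The memorizing diffusion model attains the first branch, where it also minimizes the total variation error.
- Corollary 4.4 shows that sample amplification by one point, and private generation of one point, are computationally infeasible for Gaussian mixtures.

**Notations:** We write $\mathbb T=\mathbb R/\mathbb Z$, $\chi(t)=e^{2\pi it}$ and $I=[-1/4,1/4]$. The uniform law on $I$ is $\nu$. The standard Gaussian density in any dimension is $\varphi$. The training matrix is $X=(x_1,\dots,x_m)$, so that $Xz=\sum_iz_ix_i$.

### 1.3 Literature review

**Memorization in generative models.** Gu et al. (2023) and Li et al. (2024) analyze diffusion with the empirical optimal score. Scarvelis et al. (2023) smooth that score and obtain barycenters of training points. Vardanyan et al. (2024) construct statistically optimal generators that stay away from the empirical distribution. These works study particular procedures. Memorization can also be necessary for statistical reasons (Feldman, 2020; Brown et al., 2021), but our targets present no statistical obstacle.

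**Generators and cryptography.** Kearns et al. (1994) introduced learning with a generator and raised the possibility that an efficient learner must store its sample. Naor (1996) gave distributions that force large hypotheses. De et al. (2015) derived hardness of generation from signature schemes. The closest result to ours is by Risteski and Vuong (2026), who encode a signature scheme in an Ising model and prove that efficient learners must memorize or hallucinate. That method needs a family able to express a verification circuit. We encode no circuit, and we obtain the whole trade-off curve. Theorem 3.1 also resembles the "linear-only" property postulated for some encryption schemes (Bitansky et al., 2013). In our high-noise setting, we derive it from an indistinguishability assumption.

**Hardness for Gaussian mixtures.** Our targets are variants of the parallel pancakes of Diakonikolas et al. (2017). Under lattice assumptions, pancakes are hard for density estimation (Bruna et al., 2021; Gupte et al., 2022) and for score estimation (Song, 2024; Chewi et al., 2025). These reductions turn the learned object into a test for the hidden structure. As Song points out, more samples do not supply such a test. The reductions therefore do not restrict which new points an algorithm can produce.

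In short, forced copying was known for distributions built around cryptographic circuits, while the bounds above for Gaussian mixtures concern estimation. We determine how much novelty is computationally possible for the mixtures themselves.

## 2. Generative Models for Gaussian Mixtures

### 2.1 The target distribution

All limits are taken as a security parameter $n\to\infty$. The even dimension $d\ge4n$, the frequency $\gamma\ge n^2$ and the sample size $m\ge3$ are arbitrary polynomially bounded functions of $n$. The integer $K\ge1$ is fixed.

Divide $I$ into $n^2$ equal intervals and let $\zeta$ be a uniformly random midpoint. Let $\psi$ be the density on $\mathbb T$ of $\zeta+g/n$, where $g$ is an independent standard normal. For $W=(w_1,\dots,w_r)\in\mathbb R^{d\times r}$ and $a\in\mathbb T^r$, define
$$P_{W,a}(x)\ \propto\ \varphi(x)\prod_{j=1}^r\psi(\langle w_j,x\rangle-a_j).\tag{2}$$
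In the experiment $\mathcal E_r$, the entries of $W$ are independent $\mathcal N(0,\gamma^2/d)$, the offset $a$ is uniform, and $x_1,\dots,x_m$ are i.i.d. from $P_{W,a}$. Our hard instance is $\mathcal E_K$. Probabilities refer to it unless a subscript indicates another value of $r$.

The phase vector of $x$ is $\tau(x)=W^\top x-a \bmod 1$. The set of *valid* points is
$$V=\{x:\tau(x)\in I_n^K\},\qquad I_n=\big[-\tfrac14-n^{-1/2},\ \tfrac14+n^{-1/2}\big].$$

**Proposition 2.1.** *Except with probability $e^{-\Omega(n)}$ over $W$, the following hold.*

*(a) $P_{W,a}$ is within total variation $e^{-\Omega(n)}$ of a mixture of at most $(3\gamma n^3)^K$ Gaussians with a common covariance.*

*(b) Under $\varphi$, the phase vector has density $1\pm e^{-\Omega(n)}$. Under $P_{W,a}$, it has density $(1\pm e^{-\Omega(n)})\psi^{\otimes K}$.*

*(c) $P_{W,a}(V)\ge1-e^{-\Omega(n)}$, and $P_{W,a}\le4^K\varphi$.*

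Since $m$ is polynomial, all our results also hold for the finite mixture in (a). For $0<c\le1$, the choice $\gamma=n^2$, $d=2\lceil n^{6K/c}\rceil$ gives at most $d^c$ components.

### 2.2 Accuracy and novelty

A *generator* is a randomized algorithm that maps $X$ to a point $\hat x\in\mathbb R^d$. It covers both training and sampling, and it may store all of $X$. We measure its *error* and its distance from the data by
$$\mathrm{err}=\mathbb E_{W,a}\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid W,a),\,P_{W,a}\big),\qquad \Delta=\frac{\gamma}{\sqrt d}\min_i\|\hat x-x_i\|.$$
This is the single-sample notion of error used in private sampling (Raskhodnikova et al., 2021). It is lenient: returning $x_1$ has error zero. A generator has *novelty $s$* if $\mathbb P(\Delta\ge s')\to1$ for every $s'<s$.

A mixture of $k$ Gaussians can be learned to total variation $\varepsilon$ from $\widetilde O(kd^2/\varepsilon^2)$ samples (Ashtiani et al., 2020). With enough polynomially many samples, an inefficient generator can therefore imitate a fresh sample. It has $\mathrm{err}\to0$ and, by Lemma B.4, $\Delta\ge\gamma/\sqrt2\to\infty$ with high probability.

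### 2.3 The hardness assumption

*Efficient* means randomized polynomial time, with polynomial advice allowed. As usual in this literature, real numbers carry polynomially many bits and we suppress negligible rounding errors.

**Assumption 2.2** (continuous learning with errors). Let $v$ be uniform on the sphere of radius $n$ in $\mathbb R^n$. Consider polynomially many independent pairs $(y,\langle v,y\rangle+n^{-2}g \bmod 1)$, with $y\sim\mathcal N(0,\mathrm{Id})$ and $g\sim\mathcal N(0,1)$. No efficient algorithm distinguishes them, with non-negligible advantage, from pairs whose second entry is independent and uniform on $\mathbb T$.

By Bruna et al. (2021), a violation would give efficient quantum algorithms (with advice) for worst-case GapSVP and SIVP within polynomial factors. Gupte et al. (2022) give a classical reduction from learning with errors to its continuous version.

## 3. An arbitrary efficient generator: collage and blur

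For an integer $R\ge1$, the *collages* of complexity $R$ are the points $X\alpha$ with $\alpha$ in
$$\mathcal A_R=\Big\{z/q:\ z\in\mathbb Z^m,\ \|z\|_1\le R,\ q=\textstyle\sum_iz_i\ge1\Big\}.$$
They include the training points. Given $\hat x$, let $X\alpha$ be the nearest collage, let $q$ be the least common denominator of $\alpha$, and put $s=\gamma\|\hat x-X\alpha\|/\sqrt d$. Define $\mu_R=\mu_R(X,\hat x)$ as the law on $\mathbb T$ of
$$\sum_i\alpha_iU_i+\frac Jq+sg.\tag{3}$$
Here $U_i\sim\nu$, $J$ is uniform on $\{0,\dots,q-1\}$, and $g\sim\mathcal N(0,1)$, all independent. The law $\mu_R$ does not involve the hidden parameters.

**Theorem 3.1** (Phases of an efficient generator). *Suppose Assumption 2.2 holds. For every efficient generator, every efficiently computable weight $h=h(X,\hat x)\in[0,1]$, and every continuous $F:\mathbb T^K\to\mathbb C$,*
$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \Big|\mathbb E\Big[h\cdot\Big(F(\tau(\hat x))-\int F\,d\mu_R^{\otimes K}\Big)\Big]\Big|=0.$$

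**Remark 3.2.**

(a) *Meaning of the law.* The first two terms of (3) come from the fractional and integer parts of $\langle w_j,x_i\rangle-a_j$. The third says that the residual $\hat x-X\alpha$, however it was computed, acts like fresh isotropic noise of the same length.

(b) *Role of the weight.* Because $h$ is arbitrary, the conclusion survives conditioning on any efficiently testable event of constant probability.

(c) *Role of efficiency.* The inefficient generator of Section 2.2 violates the conclusion. Its output is far from every collage, so $\mu_R$ is nearly uniform, yet its output is valid with high probability.

*Sketch of proof.* The experiments $\mathcal E_K$ and $\mathcal E_n$ are indistinguishable, even given the first $K$ directions and offsets. In $\mathcal E_n$ the directions are exchangeable. It therefore suffices to identify the empirical Fourier coefficients
$$\Phi_k=\frac1n\sum_{j=1}^n\chi\big(k(\langle w_j,\hat x\rangle-a_j)\big).\tag{4}$$
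A moment of $\Phi_k$ of order $L$ is an average of Fourier coefficients along directions $Wc$, where $c$ is a signed sum of $L$ basis vectors. For each typical $c$, a second use of the assumption erases all structure except that along $Wc$.

When $L$ is a large multiple of $\log(mn)$, the remaining likelihood ratio is bounded. We expand it in a Fourier series, as in the low-degree method (Schramm and Wein, 2022). At most one term matters, and it is the $L$-th power of a number close to $\hat\mu_R(k)$. Comparing moments of neighboring orders shows that $\Phi_k$ concentrates there. Because $L=O(\log n)$, the reductions lose only polynomial factors. The full proof is in Appendix C. ∎

## 4. An optimal efficient generator: memorization

Theorem 3.1 reduces validity to a computation on the circle. The function $p$ in (1) is the probability that $U+sg \bmod 1$ lies in $I$, for $U\sim\nu$. It decreases continuously from $1$ to $1/2$. Let $s_*\approx0.21$ solve $p(s_*)=2/3$.

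**Proposition 4.1.** *Under Assumption 2.2, every efficient generator and every efficient weight $h\in[0,1]$ satisfy*
$$\mathbb E[h\,\mathbf 1_V(\hat x)]\le\mathbb E\big[h\max\{p(\Delta),2/3\}^K\big]+o(1).$$
*If $h$ vanishes whenever $\Delta$ exceeds some constant, then*
$$\mathbb E[h\,\mathbf 1_V(\hat x)]=\mathbb E\big[h\,p(\Delta)^K\big]+o(1).$$

Near the training set, validity thus depends on the distance alone. Taking $h=\mathbf 1\{\Delta>1\}$ gives a dichotomy between copying and invalidity:
$$\mathbb P\Big(\hat x\in V\ \text{ and }\ \min_i\|\hat x-x_i\|>\sqrt d/\gamma\Big)\le(2/3)^K+o(1).\tag{5}$$
Distinct samples are at distance of order $\sqrt d$. With polynomially many components, the radius $\sqrt d/\gamma$ can be made any inverse polynomial.

Now consider the Ornstein–Uhlenbeck diffusion model with the empirical optimal score. Started from its exact forward marginal and stopped at noise time $t$, it returns
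$$\hat x=e^{-t}x_i+\sqrt{1-e^{-2t}}\,Z,\qquad i\text{ uniform},\quad Z\sim\varphi\tag{6}$$
(Li et al., 2024, Section 4). We call (6) the *memorizing diffusion model*. It can be sampled directly, so it is efficient.

**Proposition 4.2.** *Under Assumption 2.2, fix $s>0$ and let $t=s^2/(2\gamma^2)$. The generator (6) has $\Delta\to s$ in probability, $\mathbb P(\hat x\in V)\to p(s)^K$, and $\mathrm{err}\to1-p(s)^K$.*

The two propositions give the trade-off.

**Theorem 4.3** (Memorization is optimal). *Suppose Assumption 2.2 holds and fix $s>0$. Every efficient generator with novelty $s$ satisfies*
$$\limsup\,\mathbb P(\hat x\in V)\le\max\{p(s),2/3\}^K,\qquad \liminf\,\mathrm{err}\ge1-\max\{p(s),2/3\}^K.$$

- (**for $s\le s_*$**) *The memorizing diffusion model has novelty $s$ and attains both bounds.*
- (**for $s>s_*$**) *The collage $x_1+x_2-x_3$ has novelty $s$ and attains the first bound.*

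Hence, at every error level strictly between $0$ and $1-(2/3)^K$, no efficient generator has more novelty than the memorizing diffusion model. This holds for every polynomial sample size.

The dichotomy (5) concerns a single output point. It therefore applies to tasks that ask for much less than learning the distribution.

**Corollary 4.4.** *Under Assumption 2.2, the following hold.*

*(a) An efficient algorithm that maps $X$ to $m+1$ points has output law at total variation distance at least $1-(2/3)^K-o(1)$ from $P_{W,a}^{\otimes(m+1)}$, on average over $(W,a)$.*

*(b) An efficient $(\varepsilon,\delta)$-differentially private generator with $\varepsilon\le d$ and $\delta=o(1/m)$ has $\mathrm{err}\ge1-(2/3)^K-o(1)$.*

Task (a) is the sample amplification problem of Axelrod et al. (2020). Without a time limit, polynomially many samples suffice for both tasks (Ashtiani et al., 2020; Afzali et al., 2024). The proofs for this section are in Appendix D.

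## 5. Discussion and Conclusion

On the mixtures studied here, memorization cannot be blamed on the loss, the architecture or a shortage of data. Under a standard lattice assumption, every efficient method acts on the hidden structure by collage and blur. Among accurate methods, blurring a training point gives the most novelty. A guarantee of both accuracy and substantial novelty for an efficient method must therefore assume more than that the target is a small Gaussian mixture.

The result concerns a particular family whose components have polynomially large condition number. It says nothing about well-conditioned mixtures, and we give no rate for the $o(1)$ terms. For $s>s_*$ we determine the optimal validity exactly, but the optimal error only to within $(2/3)^K$.

## Broader Impact

The work is theoretical. It indicates that, on some distributions, efficient and accurate generation cannot avoid exposing training data.

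## References

- Afzali, Ashtiani, Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. ALT, 2024.
- Ashtiani, Ben-David, Harvey, Liaw, Mehrabian, Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. J. ACM, 2020.
- Axelrod, Garg, Sharan, Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML, 2020.
- Bitansky, Chiesa, Ishai, Ostrovsky, Paneth. Succinct non-interactive arguments via linear interactive proofs. TCC, 2013.
- Bogdanov, Cueto Noval, Hoffmann, Rosen. Public-key encryption from homogeneous CLWE. TCC, 2022.
- Brown, Bun, Feldman, Smith, Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- Bruna, Regev, Song, Tang. Continuous LWE. STOC, 2021.
- Carlini et al. Extracting training data from diffusion models. USENIX Security, 2023.
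- Chewi, Kalavasis, Mehrotra, Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
- De, Diakonikolas, Servedio. Learning from satisfying assignments. SODA, 2015.
- Diakonikolas, Kane, Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.
- Gentry, Peikert, Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC, 2008.
- Gu, Du, Pang, Li, Lin, Wang. On memorization in diffusion models. arXiv, 2023.
- Gupte, Vafa, Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.
- Kearns, Mansour, Ron, Rubinfeld, Schapire, Sellie. On the learnability of discrete distributions. STOC, 1994.
- Klein. Finding the closest lattice vector when it's unusually close. SODA, 2000.
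- Li, Chen, Li. A good score does not lead to a good generative model. arXiv:2401.04856, 2024.
- Naor. Evaluation may be easier than generation. STOC, 1996.
- Raskhodnikova, Sivakumar, Smith, Swanberg. Differentially private sampling from distributions. NeurIPS, 2021.
- Risteski, Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- Scarvelis, Sáez de Ocáriz Borde, Solomon. Closed-form diffusion models. arXiv, 2023.
- Schramm, Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.
- Song. Cryptographic hardness of score estimation. NeurIPS, 2024.
- Vardanyan, Hunanyan, Galstyan, Minasyan, Dalalyan. Statistically optimal generative modeling with maximum deviation from the empirical distribution. ICML, 2024.

## A. Notations

Assumption 2.2 is in force throughout the appendices, and $n$ is sufficiently large. We write $\mathbb E_r$ and $\mathbb P_r$ for the experiment $\mathcal E_r$, including the generator's randomness. In $\mathcal E_0$ the samples are standard Gaussian. A quantity is *negligible* if it is $n^{-\omega(1)}$.

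**Periodic Gaussians.** The density of $\mathcal N(0,\sigma^2)$ modulo $1$ is $\theta_\sigma(t)=\sum_ke^{-2\pi^2\sigma^2k^2}\chi(kt)$. For $\sigma\ge1$ we have $|\theta_\sigma-1|\le e^{-\sigma^2}$.

**The profile.** For $k\ne0$, the Fourier coefficients of $\psi$ and $\nu$ are
$$\hat\psi(k)=e^{-2\pi^2k^2/n^2}\frac{\sin(\pi k/2)}{n^2\sin(\pi k/(2n^2))},\qquad \hat\nu(k)=\frac{\sin(\pi k/2)}{\pi k/2}.$$
The first quotient is extended by continuity and has modulus at most $1$. Both sequences are real and even, and
$$|\hat\psi(k)|,\ |\hat\nu(k)|\le\min\{2/3,\ 1/|k|\}.\tag{7}$$
For $\hat\psi$, check $k=1$ directly, use $\sin(\pi u/2)\ge u$ on $[0,1]$ when $|k|\le n^2$, and use the Gaussian factor otherwise.

By dominated convergence of the coefficients, $\psi\to2\cdot\mathbf 1_I$ in $L^2(\mathbb T)$. Extending the grid of midpoints around the circle gives $\psi\le2\sup\theta_{2n}\le3$.

Put $\varepsilon_R=\max\{(2/3)^{\sqrt R},R^{-1/2}\}$. An integer vector with $\|z\|_1>R$ has more than $\sqrt R$ nonzero entries, or an entry of modulus above $\sqrt R$. Hence
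$$\prod_i|\hat\psi(z_i)|\le\varepsilon_R\quad\text{and}\quad\prod_i|\hat\nu(z_i)|\le\varepsilon_R\qquad\text{when }\|z\|_1>R.\tag{8}$$

**Separation.** For fixed $R$, call $X$ *separated* if $\|Xz\|^2\ge d/2$ for every nonzero $z\in\mathbb Z^m$ with $\|z\|_1\le2R^2$. In that case, collages with distinct coefficients in $\mathcal A_R$ are at least $\sqrt{d/2}/R^2$ apart.

## B. The mixtures and their hidden directions

*Proof of Proposition 2.1.* Except with probability $e^{-\Omega(n)}$, the singular values of the $d\times K$ matrix $W$ lie in $[\gamma/2,2\gamma]$.

Under $\varphi$, the Fourier coefficient of the phase vector at $k\in\mathbb Z^K$ has modulus $e^{-2\pi^2\|Wk\|^2}\le e^{-\gamma^2\|k\|^2}$. Its density is therefore $1\pm e^{-\Omega(n)}$, and so is the normalizing constant in (2). This proves (b). Part (c) follows from $\mathbb P(|g|>\sqrt n)\le2e^{-n/2}$ and $\psi\le3$.

For (a), expand the right side of (2) as
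$$n^{-2K}\sum_t\varphi(x)\,\mathcal N(W^\top x;\,t,\,n^{-2}\mathrm{Id}),$$
where $t$ ranges over $n^{2K}$ cosets of $\mathbb Z^K$. Each summand is a multiple of a Gaussian density with covariance $(\mathrm{Id}+n^2WW^\top)^{-1}$. Its integral is
$$\mathcal N(t;\,0,\,W^\top W+n^{-2}\mathrm{Id})\le e^{-\|t\|^2/(10\gamma^2)}.$$
Discarding the terms with $\|t\|_\infty>\gamma n$ removes mass $e^{-\Omega(n)}$ and leaves at most $(3\gamma n^3)^K$ terms. ∎

**Lemma B.1** (Gaussian secrets). *Let $D>n$, $r$, $\sigma_1$ and $\sigma_2$ be polynomially bounded, with $\sigma_1^2D\ge4n^2$ and $\sigma_2\ge n^{-2}$. Let $S\in\mathbb R^{D\times r}$ have independent $\mathcal N(0,\sigma_1^2)$ entries. Polynomially many pairs $(y,S^\top y+\sigma_2g \bmod 1)$, with independent standard Gaussian vectors $y$ and $g$, are indistinguishable from pairs with independent uniform second entry.*

*Proof.* First let $r=1$. Draw the norm $\varrho$ of an $\mathcal N(0,\sigma_1^2\mathrm{Id}_D)$ vector and a Haar orthogonal matrix $O$. Except with negligible probability, $\varrho\ge n$.

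Given a pair $(y,b)$ from Assumption 2.2, draw a standard Gaussian $y'\in\mathbb R^{D-n}$ and a standard normal $g'$. Output
$$\Big(O(y,y'),\ \ b+\sqrt{\varrho^2-n^2}\,y'_1+\sqrt{\sigma_2^2-n^{-4}}\,g' \bmod 1\Big).$$
The new secret has norm $\varrho$ and an independent uniform direction, so it has the required law up to negligible error. Uniform labels remain uniform.

For general $r$, replace the labels one column at a time. The reduction can simulate the other columns because it sees $y$. ∎

The next lemma uses the sequential sampler of Klein (2000) and Gentry et al. (2008). Pancakes with several hidden directions appear in Bruna et al. (2021). Absorbing a label into an extra Gaussian coordinate appears in Bogdanov et al. (2022).

**Lemma B.2** (Completion). *Let $B\in\mathbb R^{D\times n}$ have polynomially bounded columns whose Gram–Schmidt lengths $\sigma_j$ are at least $n$. There is an efficient randomized map from $b\in\mathbb T^n$ to $y'\in\mathbb R^D$ with the following property. If $b$ has density $f$, then $y'$ has density $(1\pm e^{-n})\varphi(y')f(B^\top y')$.*

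*Proof.* Under $\varphi$, the vector $t=B^\top y'$ has conditional laws $t_j\mid t_{<j}\sim\mathcal N(u_j,\sigma_j^2)$, with $u_j$ linear in $t_{<j}$. Draw $t_j\in b_j+\mathbb Z$ successively, with probabilities
$$\mathcal N(t_j;u_j,\sigma_j^2)\big/\theta_{\sigma_j}(b_j-u_j).$$
Then draw $y'$ from $\varphi$ conditioned on $B^\top y'=t$. The resulting density is $\varphi(y')f(B^\top y')$ divided by $n$ factors, each equal to $1\pm e^{-n^2}$. ∎

For nonzero $c\in\mathbb Z^n$, let $\psi_c$ be the density of $\sum_jc_j\xi_j \bmod 1$, where the $\xi_j$ are independent with density $\psi$. Thus $\hat\psi_c(k)=\prod_j\hat\psi(c_jk)$.

**Lemma B.3** (Erasing directions).

*(i) For fixed $r\ge0$, the tuple $(X,w_1,\dots,w_r,a_1,\dots,a_r)$ has indistinguishable laws in $\mathcal E_n$ and $\mathcal E_r$.*

*(ii) Let $c\in\mathbb Z^n$ have an entry $\pm1$, with $\|c\|^2\le n$ and $\sup\psi_c\le1+1/m$. For every efficient, possibly randomized $G$ with polynomially bounded values,*
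$$\mathbb E_n\,G(X,Wc,\langle c,a\rangle)=\mathbb E_0\,\mathbb E_{u,\bar a}\Big[G(X,u,\bar a)\prod_{i=1}^m\psi_c(\langle u,x_i\rangle-\bar a)\Big]+\text{negligible}.$$
*Here $u\sim\mathcal N(0,\|c\|^2\gamma^2\mathrm{Id}/d)$ and the uniform $\bar a\in\mathbb T$ are independent of each other and of $X$. The error is uniform in $c$.*

*Proof.* Let $D=d/2$, and split $W$ into its top and bottom halves $S,B\in\mathbb R^{D\times n}$. Each squared Gram–Schmidt length of $B$ is $\gamma^2/d$ times a chi-square variable with at least $d/4$ degrees of freedom. So Lemma B.2 applies, except with negligible probability.

Generate each sample as follows. Draw standard Gaussian vectors $y\in\mathbb R^D$ and $g\in\mathbb R^n$, and a vector $\zeta$ of independent midpoints. Set
$$o=S^\top y+g/n,\qquad b=a+\zeta-o\pmod 1.$$
Complete $b$ to $y'$ and return $x=(y,y')$. Given $W$, $a$ and $y$, the density of $b$ is $\prod_j\psi(b_j+(S^\top y)_j-a_j)$. Hence the density of $x$ is the right side of (2) times $1\pm e^{-n}$. This procedure is negligibly far from $\mathcal E_n$. In both reductions below, the reduction draws $B$, $a$ and $\zeta$ itself.

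(i) The reduction also draws the first $r$ columns of $S$ and their noise. By Lemma B.1, we may replace $o_j$ for $j>r$ by independent uniform variables. This removes the factors with $j>r$ from the density, and gives $\mathcal E_r$ up to negligible error.

(ii) Assume $c_1=\pm1$. Write $c=(c_1,c')$ and $N=\|c\|^2$, and define the integer matrix
$$M=\begin{pmatrix}-c_1c'^\top\\ \mathrm{Id}_{n-1}\end{pmatrix}.$$
Then $c^\top M=0$ and $M^\top M=\mathrm{Id}+c'c'^\top$, so $MM^\top\preceq N\,\mathrm{Id}$. A standard Gaussian vector can therefore be written as $g=Mg'+g''$, with independent
$$g'\sim\mathcal N(0,\mathrm{Id}/N),\qquad g''\sim\mathcal N(0,\mathrm{Id}-MM^\top/N).$$
Decompose every noise vector this way. Do the same, after scaling, to every row of $S$, so that $S=S'M^\top+S''$. We get
$$o=Mo'+S''^\top y+g''/n,\qquad o'=S'^\top y+g'/n.$$
Because $M$ is integral, only $o' \bmod 1$ is needed. The reduction draws $S''$ and $g''$, so it knows $Sc=S''c$ and hence $Wc$.

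Apply Lemma B.1 with $\sigma_1^2D=\gamma^2/(2N)\ge4n^2$ and $\sigma_2=1/(n\sqrt N)\ge n^{-2}$. It lets us replace $o'$ by a uniform vector. Afterwards $b_2,\dots,b_n$ are uniform and independent of $\langle c,b\rangle$, which is unchanged. The conditional density of $b$ is now
$$\psi_c\big(\langle c,b\rangle+\langle Sc,y\rangle-\langle c,a\rangle\big).$$
Each sample thus has density $(1\pm e^{-n})\varphi(x)\psi_c(\langle Wc,x\rangle-\langle c,a\rangle)$. The pair $(Wc,\langle c,a\rangle)$ has the law of $(u,\bar a)$.

The product in the statement is at most $(1+1/m)^m\le e$, so the exceptional matrices $B$ contribute negligibly to both sides. Uniformity follows by giving the worst $c$ to the reduction as advice. ∎

**Lemma B.4.** *For fixed $R$, the matrix $X$ is separated except with negligible probability, in each of $\mathcal E_0$, $\mathcal E_K$ and $\mathcal E_n$.*

*Proof.* In $\mathcal E_0$, each nonzero integer vector $z$ has $\mathbb P(\|Xz\|^2<d/2)\le e^{-d/16}$. There are at most $(2m+1)^{2R^2}$ vectors to check. Separation is therefore also efficiently testable, and Lemma B.3(i) transfers the bound. ∎

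## C. Phases of an efficient generator

For $0<|k|\le R$ and $z\in\mathbb Z^m$ with $\sum_iz_i=k$, define
$$\omega_k(z)=\Big(\prod_i\hat\psi(z_i)\Big)\exp\Big(-\frac{2\pi^2\gamma^2}{d}\|k\hat x-Xz\|^2\Big).$$
Among such vectors with $\|z\|_1\le R$, let $z^{(k)}$ minimize $\|k\hat x-Xz\|$. Put $\lambda_k=\omega_k(z^{(k)})$ and $\lambda_0=1$. These numbers lie in $[-1,1]$. For fixed $R$, they are efficiently computable from $(X,\hat x)$ by enumeration.

*Proof of Theorem 3.1.* Trigonometric polynomials are uniformly dense, so it suffices to treat $F(t)=\prod_{j\le K}\chi(k_jt_j)$. Take $R\ge\max_j|k_j|$, large enough that $\eta:=2\sqrt{\varepsilon_R}<1$.

In $\mathcal E_n$, the pairs $(w_j,a_j)$ are exchangeable given $(X,\hat x)$. A list of $K$ independent uniform indices has a repeat with probability $O(1/n)$. With $\Phi_k$ as in (4), it follows that
$$\mathbb E_n\Big[h\prod_{j\le K}\chi\big(k_j(\langle w_j,\hat x\rangle-a_j)\big)\Big]=\mathbb E_n\Big[h\prod_{j\le K}\Phi_{k_j}\Big]+O(1/n).$$
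By Lemma C.2 below, the right side is within $3K\eta+o(1)$ of $\mathbb E_n[h\prod_j\lambda_{k_j}]$. Lemma B.3(i) moves this expectation and the left side to $\mathcal E_K$. Therefore
$$\Big|\mathbb E\Big[h\Big(F(\tau(\hat x))-\prod_j\lambda_{k_j}\Big)\Big]\Big|\le3K\eta+o(1).\tag{9}$$

It remains to compare $\lambda_k$, for $k\neq0$, with the Fourier coefficient of (3):
$$\hat\mu_R(k)=\mathbf 1\{q\mid k\}\Big(\prod_i\hat\nu(k\alpha_i)\Big)e^{-2\pi^2k^2s^2}.\tag{10}$$
Suppose $X$ is separated.

- If $\|k\hat x-Xz^{(k)}\|^2\le d/\gamma$, then the collage $Xz^{(k)}/k$ is within $\sqrt{d/\gamma}$ of $\hat x$. By separation it is the nearest one, so $k\alpha=z^{(k)}$. Since $\hat\psi\to\hat\nu$ pointwise, $\hat\mu_R(k)-\lambda_k=o(1)$ uniformly.
- Otherwise $|\lambda_k|\le e^{-\gamma}$. If $q\nmid k$, then $\hat\mu_R(k)=0$. If $q\mid k$ and $\|k\alpha\|_1\le R$, the minimality of $z^{(k)}$ gives $|\hat\mu_R(k)|\le e^{-\gamma}$. In the remaining case, (8) gives $|\hat\mu_R(k)|\le\varepsilon_R$.

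By Lemma B.4, replacing each $\lambda_{k_j}$ by $\hat\mu_R(k_j)$ in (9) costs at most $K\varepsilon_R+o(1)$. Let $n\to\infty$ and then $R\to\infty$. ∎

In the next two lemmas, $k\neq0$, $R\ge|k|$ and $\eta=2\sqrt{\varepsilon_R}<1$ are fixed. We write $\lambda=\lambda_k$, $\Phi=\Phi_k$ and $\ell=\lceil20\ln(mn)\rceil$.

**Lemma C.1** (One term dominates). *Let $c\in\mathbb Z^n$ have at least $N_1\ge\ell$ entries equal to $\pm1$. Then $\sup\psi_c\le1+1/m$. With $u,\bar a$ as in Lemma B.3, set*
$$\Theta_c(X,\hat x)=\mathbb E_{u,\bar a}\Big[\chi\big(k(\langle u,\hat x\rangle-\bar a)\big)\prod_i\psi_c(\langle u,x_i\rangle-\bar a)\Big].$$
*Always $|\Theta_c|\le e$. If $X$ is separated, then*
$$|\Theta_c|\le|\lambda|^{N_1}+e(\eta/2)^{N_1}.$$
*If moreover $c$ has exactly $N_1$ nonzero entries, then $|\Theta_c-\lambda^{N_1}|\le e(\eta/2)^{N_1}$.*

*Proof.* By (7),
$$\sum_{j\ne0}|\hat\psi(j)|^{N_1/2}\le(2/3)^{N_1/2-2}\cdot\frac{\pi^2}3\le\frac1m.\tag{11}$$
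Since $|\hat\psi_c|\le|\hat\psi|^{N_1}$, this gives $\sup\psi_c\le1+1/m$ and $|\Theta_c|\le e$.

Expand each factor as $\psi_c(t)=\sum_{z_i}\hat\psi_c(z_i)\chi(-z_it)$; the series converge absolutely. Averaging over $\bar a$ forces $\sum_iz_i=k$. Averaging over $u$ then gives
$$\Theta_c=\sum_{z:\,\sum_iz_i=k}\Big(\prod_i\hat\psi_c(z_i)\Big)\exp\Big(-\frac{2\pi^2\|c\|^2\gamma^2}{d}\|k\hat x-Xz\|^2\Big).$$
The term indexed by $z$ has modulus at most $|\omega_k(z)|^{N_1}$. It equals $\omega_k(z)^{N_1}$ if $c$ has exactly $N_1$ nonzero entries.

Let $X$ be separated and $z\ne z^{(k)}$. If $\|z\|_1>R$, then $|\omega_k(z)|\le\varepsilon_R$ by (8). If $\|z\|_1\le R$, separation and the minimality of $z^{(k)}$ give $\|k\hat x-Xz\|^2\ge d/8$. In that case $|\omega_k(z)|\le e^{-\gamma^2}\le\varepsilon_R$. Using (11), we conclude that
$$\sum_{z\ne z^{(k)}}|\omega_k(z)|^{N_1}\le\varepsilon_R^{N_1/2}\sum_{z\in\mathbb Z^m}\prod_i|\hat\psi(z_i)|^{N_1/2}\le(\eta/2)^{N_1}\Big(1+\frac1m\Big)^m.\qquad∎$$

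**Lemma C.2** (Concentration). *We have $\mathbb P_n(|\Phi-\lambda|>3\eta)\to0$.*

*Proof.* Take integers $L_1,L_2\in[\ell,2\ell+1]$ and put $L=L_1+L_2$. Then $L=O(\log n)$, so $\eta^{-L}$ is polynomially bounded.

Draw $L$ independent uniform indices from $[n]$. Let $c$ be the sum of the first $L_1$ corresponding basis vectors minus the sum of the other $L_2$. Then
$$\Phi^{L_1}\overline\Phi^{L_2}=\mathbb E_c\,\chi\big(k(\langle Wc,\hat x\rangle-\langle c,a\rangle)\big).\tag{12}$$

Let $\rho$ count the draws that repeat an earlier draw. At least $L-2\rho$ entries of $c$ equal $\pm1$, and $\|c\|^2\le L^2\le n$. Given the past, each draw is a repeat with probability at most $L/n$. Hence $\mathbb P(\rho=0)\to1$, and $\mathbb E\,\eta^{-4\rho}\le\exp(\eta^{-4}L^2/n)\to1$. It follows that
$$\mathbb E\big[\eta^{-4\rho}\mathbf 1\{\rho\ge1\}\big]\to0.\tag{13}$$

For an efficient weight $H=H(X,\hat x)$ with $|H|\le\eta^{-L}$, define
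$$T_c=\mathbb E_n\big[H\,\chi\big(k(\langle Wc,\hat x\rangle-\langle c,a\rangle)\big)\big].$$
If $\rho>L/4$, then $|T_c|\le\eta^{-L}\le\eta^{-4\rho}$. If $\rho\le L/4$, Lemma C.1 applies with $N_1=L-2\rho\ge\ell$. Lemma B.3(ii), applied to a function $G$ that runs the generator, then gives
$$T_c=\mathbb E_0[H\,\Theta_c]+\text{negligible}.\tag{14}$$
By Lemma B.4 and $|\Theta_c|\le e$, non-separated matrices contribute negligibly to (14). Let $A$ be the event $|\lambda|\ge\eta$.

*On the event $A$.* Take $H=\mathbf 1_A\lambda^{-L}$. If $\rho=0$, Lemma C.1 gives $T_c=\mathbb P_0(A)+O(2^{-L})+o(1)$. If $1\le\rho\le L/4$, it gives $|T_c|\le4\eta^{-2\rho}+o(1)$. Also $\mathbb P_0(A)=\mathbb P_n(A)+o(1)$ by Lemma B.3(i). Put $Q=\Phi/\lambda$ on $A$. Since $\lambda$ is real, (12) and (13) yield
$$\mathbb E_n\big[\mathbf 1_A\,Q^{L_1}\overline Q^{L_2}\big]=\mathbb P_n(A)+o(1).\tag{15}$$
Let $Y=|Q|^{2\ell}$. Use (15) with $(L_1,L_2)=(\ell,\ell)$ and $(2\ell,2\ell)$, and then with $(\ell+1,\ell)$, $(\ell,\ell+1)$ and $(2\ell+1,2\ell+1)$. Expanding the squares gives
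$$\mathbb E_n\big[\mathbf 1_A|Y-1|^2\big]\to0,\qquad \mathbb E_n\big[\mathbf 1_A|QY-1|^2\big]\to0.$$
Therefore $\mathbf 1_A|Q-1|\to0$ in probability. On $A$ we have $|\Phi-\lambda|\le|Q-1|$.

*On the complement of $A$.* Take $L_1=L_2=\ell$ and $H=\mathbf 1_{A^c}\eta^{-L}$. For $\rho\le L/4$, Lemma C.1 again gives $|T_c|\le4\eta^{-2\rho}+o(1)$. By (12) and (13),
$$\mathbb E_n\big[\mathbf 1_{A^c}|\Phi/\eta|^{2\ell}\big]\le4+o(1).$$
Markov's inequality gives $\mathbb P_n(A^c,\ |\Phi|>2\eta)\le5\cdot4^{-\ell}\to0$. Since $|\lambda|<\eta$ on $A^c$, the lemma follows. ∎

## D. Optimality of memorization

*Proof of Proposition 4.1.* Let $T$ have the law (3), and let $z=q\alpha$, a nonzero integer vector. Multiplication by a nonzero integer preserves the uniform law on $\mathbb T$. Hence $qT=\sum_iz_iU_i+qsg \bmod 1$ has density at most $2$. The law $\mu_R$ is invariant under shifts by $1/q$, so it also has density at most $2$.

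Choose continuous functions with $F_-\le\mathbf 1_{I^K}\le\mathbf 1_{I_n^K}\le F_+$ for large $n$, and with $\int(F_+-F_-)$ arbitrarily small. Theorem 3.1 and the density bound give
$$\lim_{R\to\infty}\limsup_{n\to\infty}\big|\mathbb E\big[h\big(\mathbf 1_V(\hat x)-\mu_R(I)^K\big)\big]\big|=0.\tag{16}$$
The indicator of $I$ has Fourier coefficients $\hat\nu/2$. By Parseval's identity and (10),
$$\mu_R(I)=\frac12+\sum_{j\ge1}\hat\nu(qj)\Big(\prod_i\hat\nu(jz_i)\Big)e^{-2\pi^2q^2j^2s^2}.$$

If the nearest collage is a training point, then $q=1$, $s=\Delta$ and $\mu_R(I)=p(\Delta)$.

Otherwise $z$ has at least two nonzero entries. Since $\hat\nu$ vanishes at nonzero even integers, a term survives only if $q$, $j$ and all nonzero $z_i$ are odd. As $\sum_iz_i=q$, the number of nonzero entries is then odd, so it is at least three. Consequently
$$\mu_R(I)\le\frac12+\sum_{j\ge1\text{ odd}}\Big(\frac2{\pi j}\Big)^4=\frac12+\frac16=\frac23.$$
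With (16), this proves the inequality. If $\Delta$ is at most a fixed constant and $X$ is separated, the nearest collage is a training point for large $n$. This proves the equality. ∎

*Proof of Proposition 4.2.* Put $\sigma^2=1-e^{-2t}$, so that $\gamma\sigma\to s$ and $\gamma(1-e^{-t})\to0$. By Proposition 2.1(c), $\|x_i\|=O(\sqrt d)$ in probability. Hence $\gamma\|\hat x-x_i\|/\sqrt d\to s$ in probability. By separation, $x_i$ is the nearest training point with high probability, so $\Delta\to s$. Proposition 4.1 with $h=\mathbf 1\{\Delta\le s+1\}$ gives the limit of the validity.

Let $\Psi=\psi^{\otimes K}$. The Ornstein–Uhlenbeck process is reversible with respect to $\varphi$. Given $(W,a)$, the density of $\hat x$ relative to $\varphi$ is therefore
$$(1+o(1))\ \mathbb E_Z\,\Psi\big(e^{-t}W^\top x+\sigma W^\top Z-a\big).$$
In probability over $W$, the law of $\sigma W^\top Z$ tends to $\mathcal N(0,s^2\mathrm{Id})$ in total variation. Under $x\sim\varphi$, we also have $(1-e^{-t})W^\top x\to0$ in probability. The function $\Psi$ is uniformly bounded, so $(\psi*\theta_s)^{\otimes K}$ is uniformly Lipschitz. The relative density thus equals $(\psi*\theta_s)^{\otimes K}(\tau(x))$ up to $o(1)$ in $L^1(\varphi)$.

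Proposition 2.1(b) and the convergence of $\psi$ now give
$$\mathrm{err}\to\mathrm{TV}\big(\nu^{\otimes K},(\nu*\theta_s)^{\otimes K}\big).$$
The first law has density $2^K$ on $I^K$ and zero elsewhere. The second has density at most $2^K$ and gives $I^K$ mass $p(s)^K$. Their distance is $1-p(s)^K$. ∎

*Proof of Theorem 4.3.* Apply Proposition 4.1 with $h=1$. Since $p$ is continuous and decreasing, this gives the bound on validity. Testing on $V$ gives $\mathrm{err}\ge1-\mathbb P(\hat x\in V)-o(1)$, by Proposition 2.1(c). For $s\le s_*$, Proposition 4.2 attains both bounds.

The collage $x_1+x_2-x_3$ has $\Delta\ge\gamma/\sqrt2$ when $X$ is separated. Its phase vector is $\tau(x_1)+\tau(x_2)-\tau(x_3)$. By Proposition 2.1(b), this converges in total variation to $K$ independent copies of $U_1+U_2-U_3 \bmod 1$. Each copy lies in $I$ with probability $2/3$. ∎

*Proof of Corollary 4.4.* (a) Consider the test that accepts $m+1$ points if all are valid and their pairwise distances exceed $2\sqrt d/\gamma$. True samples pass with probability $1-o(1)$, by Proposition 2.1(c) and Lemma B.4.

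Suppose the algorithm's output passes. No two of its points lie within $\sqrt d/\gamma$ of the same training sample, so at least one has $\Delta>1$. The generator that returns the first such point, or $x_1$ if there is none, is efficient. By (5), the output passes with probability at most $(2/3)^K+o(1)$.

(b) Fix $(W,a)$ as in Proposition 2.1. A ball of radius $\sqrt d/\gamma$ has $P_{W,a}$-mass at most $4^K(\sqrt e/\gamma)^d\le e^{-2d}$. If $x_i$ is replaced in the input by an independent copy, the output becomes independent of $x_i$. Differential privacy therefore gives
$$\mathbb P\big(\|\hat x-x_i\|\le\sqrt d/\gamma\ \big|\ W,a\big)\le e^{\varepsilon-2d}+\delta.$$
Summing over $i$ shows that $\mathbb P(\Delta\le1)\to0$. The generator has novelty $1>s_*$, and Theorem 4.3 applies. ∎
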